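\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BBE}{\mathbb{E}}
\newcommand{\BBR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Ave}{\mathbf{A}}
\newcommand{\Har}{\mathbf{H}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BD}{\mathbf{D}}
\newcommand{\BE}{\mathbf{E}}
\newcommand{\BF}{\mathbf{F}}
\newcommand{\BG}{\mathbf{G}}
\newcommand{\BK}{\mathbf{K}}
\newcommand{\BL}{\mathbf{L}}
\newcommand{\BM}{\mathbf{M}}
\newcommand{\BO}{\mathbf{O}}
\newcommand{\BR}{\mathbf{R}}
\newcommand{\BS}{\mathbf{S}}
\newcommand{\BT}{\mathbf{T}}
\newcommand{\BU}{\mathbf{U}}
\newcommand{\BV}{\mathbf{V}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\BZ}{\mathbf{Z}}
\newcommand{\Bg}{\mathbf{g}}
\newcommand{\BPi}{\mathbf{\Pi}}
\newcommand{\one}{\mathbf{1}}
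\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\condI}[1]{(\mathrm{I}_{#1})}
\newcommand{\condT}[1]{(\mathrm{T}_{#1})}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diff}{d\!}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Sharp Moment Conditions for Harmonic Means]{Sharp Moment
Conditions for Harmonic Means of Wishart Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lodhia computed the limiting spectral measure and the operator norm
error of the harmonic mean $\Har$ of $n$ Gaussian Wishart matrices with
aspect ratio $\gamma\in(0,1)$. We determine exactly which entry
distributions give the same limits. The spectral measure and the
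smallest eigenvalue need only two moments. For the operator norm we find
a necessary and sufficient tail condition of order $2+2/k_*$, where
$k_*=k_*(n,\gamma)$ is an explicit integer growing linearly in $n$. The
arithmetic mean, in contrast, needs four moments for every $n$. When the
condition fails we compute the almost sure upper limit of the error. For
power law tails the limit of the largest eigenvalue is a step function
of the tail index, and we find the limiting distribution at each jump.
\end{abstract}

\maketitle

\section{Introduction}

Let $\BX_1,\ldots,\BX_n$ be independent $P\times N$ matrices whose
entries are i.i.d.\ with mean zero and variance one. As in \cite{L19},
we call
\[
\BW_i:=\frac{\BX_i\BX_i^*}{N}
\]
a Wishart matrix whether or not the entries are Gaussian. The common
expectation $\Id$ of these matrices can be estimated by their arithmetic
mean or by their harmonic mean,
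\[
\Ave:=\frac1n\sum_{i=1}^n\BW_i,\qquad
\Har:=n\bigg(\sum_{i=1}^n\BW_i^{-1}\bigg)^{-1}.
\]
Suppose that $n$ is fixed and $P/N\to\gamma\in(0,1)$. The error of
$\Ave$ is then decided by the fourth moment of the entries. If it is
finite, $\|\Ave-\Id\|\to\gamma/n+2\sqrt{\gamma/n}$ almost surely
\cite[Chapter 5]{BS10}. If it is infinite, $\limsup\|\Ave\|=\infty$
almost surely \cite{BSY88}.

Lodhia \cite[Theorem 2.1]{L19} studied $\Har$ for complex Gaussian
entries, assuming $|P/N-\gamma|=O(P^{-2})$. He proved that its spectral
measure converges almost surely to
\begin{equation}
\label{eqn:mu}
\begin{split}
\mu(\diff x)&:=\frac{n}{2\pi\gamma x}\sqrt{(e_+-x)(x-e_-)}\,
\one_{[e_-,e_+]}(x)\diff x,\\
e_\pm&:=1-\gamma+\frac{2\gamma}{n}\pm
2\sqrt{\frac\gamma n}\sqrt{1-\gamma+\frac\gamma n},
\end{split}
\end{equation}
and that
\begin{equation}
\label{eqn:lodhia}
\|\Har-\Id\|\to1-e_-\quad\mathrm{a.s.}
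\end{equation}
For small $n$ this is less than the error of $\Ave$. He suggested that
the result should extend to subgaussian entries, and the real Gaussian
case was obtained by Lodhia, Levin and Levina
\cite[Proposition 2]{LLL22}. Both proofs approximate $\Har$ by
polynomials in the $\BW_i$ and use strong asymptotic freeness. Theorems
of that kind are known for non-Gaussian entries with four moments
\cite{A13,BC17}; see also \cite{BvH24}. The method cannot go below four
moments, since $\|\BW_1\|$ is then unbounded.

We show that \eqref{eqn:lodhia} can hold far below four moments, and we
find the exact condition under which it does. For example, when
$\gamma=1/2$ and $n=10$, a moment of order $16/7$ is enough and no lower
order is. More generally, we compute $\limsup\|\Har-\Id\|$ assuming only
a finite variance.

Here is a heuristic account. An entry of $\BX_i$ much larger than
$\sqrt N$, lying in row $j$, creates a huge eigenvalue of $\BW_i$. Its
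effect on $\BW_i^{-1}$ is bounded: the $j$th coordinate vector becomes
almost a null vector. The other $n-1$ inverses still control that
direction, so $\Har$ is seriously affected only when several samples
have a large entry in the \emph{same} row. If the tails decay like
$t^{-\alpha}$, about $N^{1-k(\alpha-2)/2}$ rows are hit in $k$ samples.
Such rows therefore appear when $\alpha<2+2/k$. We will see that each of
them produces an eigenvalue of $\Har$ near
\[
\frac{n}{n-k}\Big(1-\gamma+\frac\gamma k\Big)
\]
if $k$ exceeds a certain threshold, and no outlier otherwise.

Several earlier results are related to this picture. For a single
Wishart matrix, Tikhomirov \cite{T15} proved that the smallest
eigenvalue converges under two moments. The threshold in $k$ is a
transition of the type found in \cite{BBP05}. Treating large entries as
a low rank perturbation goes back to \cite{BBP07}, and at $\alpha=4$
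this leads to the limit laws of Diaconu \cite{D23} and Han \cite{H24}
for Wigner and sample covariance matrices. Staircase transitions were
recently found in a different model, the sample correlation matrix, in
\cite{LLLXZ26}. Our proof uses the universality theorem of Brailovskaya
and van Handel \cite{BvH24} and the regularization theorem of Rebrova
and Vershynin \cite{RV18}. The main new step is a description of the
spectrum of $\Har$ when the $\BX_i$ are perturbed by matrices of rank
$o(N)$ and arbitrary norm.

\subsection*{Notation}
We write $\|\BM\|$, $\|\BM\|_F$ and $\BM^*$ for the operator norm, the
Frobenius norm and the adjoint, and
$s_{\min}(\BM):=\lambda_{\min}(\BM\BM^*)^{1/2}$. The positive
semidefinite order is $\preceq$ and the Hausdorff distance is $\dH$.
Limits are taken as $N\to\infty$, and constants $C,c>0$ do not depend on
$N$. An event holds \emph{with overwhelming probability} (w.o.p.) if,
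for every $D>0$, it fails with probability at most $N^{-D}$ for large
$N$. For random matrices or numbers, $\BM\approx\BM'$ means that for
every $\epsilon>0$, w.o.p.\ both sides are defined and
$\|\BM-\BM'\|\le\epsilon$. This implies $\|\BM-\BM'\|\to0$ almost
surely.

\section{Results and Outline}

\begin{definition}[Matrix Model]
\label{def:model}
Let $\xi$ be a random variable with $\BBE\xi=0$ and $\BBE|\xi|^2=1$,
either real or complex with $\BBE\xi^2=0$. Let
$\{\xi^{(i)}_{ja}\}_{i,j,a\ge1}$ be independent copies of $\xi$, let
$P=P(N)$ satisfy $P/N\to\gamma\in(0,1)$, and put
$\BX_i=(\xi^{(i)}_{ja})_{j\le P,\,a\le N}$. Unless stated otherwise,
$n\ge2$ is fixed.
\end{definition}

Write $q(t):=\Prob(|\xi|>t)$. For an integer $k\ge1$ consider the tail
conditions
\[
\condI{k}\quad\int_1^\infty t^{2k+1}q(t)^k\diff t<\infty,
\qquad\qquad
\condT{k}\quad\lim_{t\to\infty}t^{2+2/k}q(t)=0.
\]
Condition $\condI1$ says that $\BBE|\xi|^4<\infty$. Markov's inequality
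and the monotonicity of $q$ give
\begin{equation}
\label{eqn:implications}
\BBE|\xi|^{2+2/k}<\infty\implies\condI k\implies\condT k
\implies\condI{k+1},
\end{equation}
and $\condT k$ implies that all moments of order less than $2+2/k$ are
finite.

Let $\rho_c\in(0,n)$ be the positive root of
$(1-\gamma)\rho^2+2\gamma\rho=\gamma n$, and define
\begin{equation}
\label{eqn:theta}
\theta(\rho):=
\begin{cases}
e_+, & 0\le\rho\le\rho_c,\\[2pt]
\dfrac{n}{n-\rho}\Big(1-\gamma+\dfrac\gamma\rho\Big), & \rho_c<\rho<n,\\[6pt]
\infty, & \rho=n.
\end{cases}
\end{equation}
The function $\varphi:=1/\theta$ is continuous on $[0,n]$ and strictly
decreasing on $[\rho_c,n]$; see Lemma~\ref{lem:transform}. Finally, set
\[
k_*:=\min\big\{k\in\{1,\ldots,n\}:\theta(k)>2-e_-\big\}.
\]

\begin{theorem}
\label{thm:main}
Let $\BW_1,\ldots,\BW_n$ be generated as in Definition~\ref{def:model}.
\begin{enumerate}
\item[(i)] Almost surely, $\Har$ is defined for all large $N$, its
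spectral measure converges weakly to $\mu$, and
$\lambda_{\min}(\Har)\to e_-$.
\item[(ii)] Let $\kappa$ be the largest $k\in\{1,\ldots,n\}$ for which
$\condI k$ fails, with $\kappa=0$ if there is none. Almost surely,
\[
\limsup_{N\to\infty}\lambda_{\max}(\Har)=\theta(\kappa),\qquad
\limsup_{N\to\infty}\|\Har-\Id\|=\max\{1-e_-,\ \theta(\kappa)-1\}.
\]
\item[(iii)] The convergence
\[
\|\Har-\Id\|\to1-e_-=\gamma-\frac{2\gamma}{n}
+2\sqrt{\frac\gamma n}\sqrt{1-\gamma+\frac\gamma n}
\]
holds almost surely if and only if $\condI{k_*}$ holds, and in
probability if and only if $\condT{k_*}$ holds. The same is true of the
convergence $\lambda_{\max}(\Har)\to e_+$, with
$\lfloor\rho_c\rfloor+1$ in place of $k_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\gamma=1/2$ and $n=2,3,4,10$ we have $k_*=1,2,3,7$, so the critical
exponents $2+2/k_*$ are $4$, $3$, $8/3$ and $16/7$. For any fixed
$\gamma$, \eqref{eqn:theta} gives $k_*/n\to2\gamma/(1+\gamma)$ as
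$n\to\infty$, so the critical exponent is
\[
2+\frac{1+\gamma}{\gamma n}+o\Big(\frac1n\Big).
\]
By part (ii), $\|\Har\|$ is almost surely bounded if and only if
$\condI n$ holds. In particular, if $\BBE|\xi|^{2+2/n}<\infty$ and
$\BBE|\xi|^4=\infty$, the error of $\Har$ is bounded and that of $\Ave$
is not. Unlike the advantage found in \cite{L19}, this one persists for
large $n$. For $n=2$ we have $\theta(1)=2$ for every $\gamma$, so a
finite third moment and an infinite fourth moment give
$\limsup\|\Har-\Id\|=1$.
\end{remark}

For power law tails we can replace the upper limit by a limit, and
describe the transition at each critical exponent.

\begin{theorem}
\label{thm:power}
Assume the model of Definition~\ref{def:model}.
\begin{enumerate}
\item[(i)] Let $q$ be regularly varying with index $-\alpha$, where
$\alpha>2$ and $2/(\alpha-2)\notin\{1,\ldots,n\}$. Put
$k=\min\{n,\lfloor2/(\alpha-2)\rfloor\}$. Then
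$\lambda_{\max}(\Har)\to\theta(k)$ almost surely. If $k<n$, then also
\[
\dH\big(\spec\Har,\ [e_-,\theta(k)]\big)\to0\quad\mathrm{a.s.}
\]
\item[(ii)] Suppose $t^{2+2/k}q(t)\to\beta\in(0,\infty)$ for some
$k\in\{1,\ldots,n\}$. Then $\lambda_{\max}(\Har)$ converges in
distribution to $\theta(\Upsilon)$, where $\Upsilon$ takes values in
$[k-1,k)$ and
\[
\Prob(\Upsilon\le y)=\exp\bigg\{-\gamma\binom nk\beta^k\,\Psi_k(y)\bigg\},
\qquad k-1<y<k.
\]
Here, with $\nu$ the measure on $(0,\infty)$ given by
$\nu((x,\infty))=x^{-2-2/k}$,
\[
\Psi_k(y):=\nu^{\otimes k}\bigg\{x\in(0,\infty)^k:
\sum_{i=1}^k\frac{x_i^2}{1+x_i^2}>y\bigg\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\lambda_{\min}(\Har)\to e_-$, this also gives the limit of
$\|\Har-\Id\|$. For $n=3$ and $\gamma=1/2$ the limit is $5/6$ if
$\alpha>3$, it is $5/4$ if $8/3<\alpha<3$, and it is infinite if
$2<\alpha<8/3$.
\end{remark}

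Both theorems come from a description of the whole spectrum in terms of
the large entries. Put
\begin{equation}
\label{eqn:tail}
M:=\frac{\sqrt N}{(\log N)^3},\qquad
\zeta:=\xi\one_{\{|\xi|>M\}},\qquad
\eta_N:=\big(\BBE|\zeta|^2\big)^{1/2},
\end{equation}
so that $\eta_N\to0$. Define $\zeta^{(i)}_{ja}$ in the same way, and let
$\BT_i$ be the $P\times N$ matrix with entries
$N^{-1/2}(\zeta^{(i)}_{ja}-\BBE\zeta)$. With $f(t):=t/(1+t)$, define for
any tuple $\BL=(\BL_1,\ldots,\BL_n)$ of matrices of the same size
\[
\BR(\BL):=\sum_{i=1}^nf(\BL_i\BL_i^*)
=n\Id-\sum_{i=1}^n(\Id+\BL_i\BL_i^*)^{-1}.
\]
Its spectrum lies in $[0,n)$. We set
\[
J:=[1/e_+,1/e_-],\qquad
\Lambda(\BL):=J\cup\varphi\big(\spec\BR(\BL)\big).
\]

\begin{theorem}
\label{thm:structure}
In the model of Definition~\ref{def:model}, $\|\BW_i^{-1}\|\le C$
w.o.p., with $C$ depending only on $\gamma$, and
\[
\dH\big(\spec\Har^{-1},\ \Lambda(\BT)\big)\approx0.
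\]
In particular, with $\rho_N:=\|\BR(\BT)\|$,
\begin{equation}
\label{eqn:edges}
\lambda_{\min}(\Har)\approx e_-,\qquad
\frac1{\lambda_{\max}(\Har)}\approx\varphi(\rho_N).
\end{equation}
\end{theorem}

These results also have a consequence when the number of matrices grows.

\begin{corollary}
Suppose $\BBE|\xi|^\alpha<\infty$ for some $\alpha>2$, and let
$n=n(N)\to\infty$ with $n\le N^D$ for some $D$. Then
$\|\Har-(1-\gamma)\Id\|\to0$ in probability.
\end{corollary}

\begin{proof}
By \eqref{eqn:implications}, $\condI k$ holds for some $k$. Given
$\epsilon>0$, fix an integer $h$ so large that, with $h$ in place of
$n$, we have $\rho_c\ge k$ and $|1/e_\pm-1/(1-\gamma)|\le\epsilon$.
Split the matrices into $\lfloor n/h\rfloor$ groups of size $h$ and a
remainder. Call a group bad unless the average of its $\BW_i^{-1}$ is
within $2\epsilon$ of $\Id/(1-\gamma)$. By Theorem~\ref{thm:main} a
group is bad with probability $o(1)$, so the fraction of bad groups
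tends to zero in probability. By Theorem~\ref{thm:structure} and a union
bound, $\max_{i\le n}\|\BW_i^{-1}\|\le C$ w.o.p. Hence
$\|\Har^{-1}-\Id/(1-\gamma)\|\le3\epsilon$ with probability tending to
one.
\end{proof}

\subsection*{Outline}
Section~\ref{sec:tools} collects the known results that we use and some
simple consequences. Section~\ref{sec:gaussian} treats Gaussian matrices
with a mean of rank $o(N)$. Section~\ref{sec:universality} reduces the
general model to that case, proving Theorem~\ref{thm:structure} and
Theorem~\ref{thm:main}(i). Section~\ref{sec:large} analyzes $\rho_N$ and
completes the proof of Theorem~\ref{thm:main}.
Section~\ref{sec:power} proves Theorem~\ref{thm:power}.

\section{Tools from Random Matrix Theory}
\label{sec:tools}

We begin with the two theorems that allow us to leave the Gaussian
setting.

\begin{theorem}[{Spectrum universality, \cite[Section 2.2.1]{BvH24}}]
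\label{thm:bvh}
Let $\BM=\BM_0+\sum_{l\ge1}\BM_l$ be a finite sum of self-adjoint
$d\times d$ matrices, where $\BM_0$ is deterministic and the other
$\BM_l$ are independent and centered with $\|\BM_l\|\le R$. Let $\BM'$
be a self-adjoint matrix whose entries are jointly Gaussian with the
same mean and covariance as those of $\BM$. Put
\[
\sigma^2=\|\BBE(\BM-\BM_0)^2\|,\qquad
\sigma_*^2=\sup_{\|v\|=\|w\|=1}\BBE|v^*(\BM-\BM_0)w|^2.
\]
There is a universal constant $C$ such that for all $t\ge0$,
\[
\Prob\Big(\dH(\spec\BM,\spec\BM')>
C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big)\Big)\le de^{-t}.
\]
\end{theorem}

It is essential for us that this bound does not involve $\BM_0$.

\begin{theorem}[{\cite[Theorem 1.1]{RV18}}]
\label{thm:rv}
Consider an $N\times N$ matrix with i.i.d.\ real entries of mean zero
and variance one, and let $\epsilon\in(0,1/6]$. With probability at
least $1-7e^{-\epsilon N/12}$, one can replace an
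$\epsilon N\times\epsilon N$ submatrix by zero so that the resulting
matrix has norm at most $C\epsilon^{-1/2}\log(1/\epsilon)\sqrt N$. The
constant $C$ is universal.
\end{theorem}

For a tuple $\BZ=(\BZ_1,\ldots,\BZ_n)$ of matrices of full row rank,
write
\[
\BS(\BZ):=\frac1n\sum_{i=1}^n(\BZ_i\BZ_i^*)^{-1},
\]
so that $\Har^{-1}=\BS(N^{-1/2}\BX)$. The next estimate requires no
upper bound on the $\|\BZ_i\|$.

\begin{lemma}
\label{lem:lipschitz}
If $s_{\min}(\BZ_i)\ge c$ and $s_{\min}(\BZ_i')\ge c$ for all $i$, then
\[
\|\BS(\BZ)-\BS(\BZ')\|\le2c^{-3}\max_i\|\BZ_i-\BZ_i'\|,
\]
and the same holds with Frobenius norms on both sides. For any tuples
$\BL$ and $\BL'$,
\[
\|\BR(\BL)-\BR(\BL')\|\le2n\max_i\|\BL_i-\BL_i'\|.
\]
\end{lemma}

\begin{proof}
Let $\BB=(\BZ_i\BZ_i^*)^{-1}$, $\BB'=(\BZ_i'\BZ_i'^*)^{-1}$ and
$\BE=\BZ_i'-\BZ_i$. Then
\[
\BB-\BB'=\BB\BE(\BZ_i'^*\BB')+(\BB\BZ_i)\BE^*\BB'.
\]
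Here $\BB$ and $\BB'$ have norm at most $c^{-2}$, and the factors in
parentheses have norm at most $c^{-1}$. This proves the first claim. For
the second, apply the first to the matrices $[\Id,\BL_i]$ and
$[\Id,\BL_i']$ with $c=1$.
\end{proof}

From now on, a \emph{Gaussian matrix} has i.i.d.\ centered Gaussian
entries of variance $1/N$, real or standard complex according to the
case of Definition~\ref{def:model}. In the real case all matrices are
real, and unitary means orthogonal. If $\BG$ is a $p\times p'$ Gaussian
matrix with $p/N\to a\ge0$ and $p'/N\to b\ge0$, then
\begin{equation}
\label{eqn:baiyin}
\|\BG\|\approx\sqrt a+\sqrt b,\qquad\text{and}\qquad
s_{\min}(\BG)\approx\sqrt b-\sqrt a\quad\text{if }a<b.
\end{equation}
This is the Bai--Yin theorem \cite[Chapter 5]{BS10} together with
Gaussian concentration; the cases $ab=0$ follow by comparison with
slightly larger matrices.

Next let $\Bg_1,\ldots,\Bg_n$ be independent $p\times r$ Gaussian
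matrices with $p\le N$ and $r=o(N)$, and let $\BM$ be independent of
them with $\|\BM\|\le C$ w.o.p. Then
\begin{equation}
\label{eqn:isotropy}
\Bg_i^*\BM\Bg_j\approx\delta_{ij}\frac{\Tr\BM}{N}\Id.
\end{equation}
Indeed, for fixed unit vectors $v,w$, the Hanson--Wright inequality
\cite[Chapter 6]{V18} shows that $v^*\Bg_i^*\BM\Bg_jw$ deviates from its
conditional mean by more than $\epsilon$ with probability at most
$Ce^{-c(\epsilon)N}$. A union bound over $v,w$ in a $1/4$-net, which has
at most $9^{2r}=e^{o(N)}$ points, gives \eqref{eqn:isotropy}.

We need the Gaussian results of \cite{L19,LLL22} in the following form.

\begin{lemma}
\label{lem:null}
Let $\BG_1,\ldots,\BG_n$ be independent $P'\times N'$ Gaussian matrices
with $N'\le N$, $N'/N\to1$ and $P'/N\to\gamma$. Put
$\BB_i=(\BG_i\BG_i^*)^{-1}$ and $\BS=\BS(\BG)$. For every Lipschitz
function $\psi$,
\[
\dH(\spec\BS,J)\approx0,\qquad
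\frac1{P'}\Tr\psi(\BS)\approx\int\psi(1/x)\,\mu(\diff x).
\]
For each real $s\notin J$ there is a number $w(s)$, depending only on
$s$, $n$ and $\gamma$, such that for every $i$,
\[
1+\frac1N\Tr\BB_i-\frac1{nN}\Tr\big[\BB_i(\BS-s\Id)^{-1}\BB_i\big]
\approx w(s).
\]
\end{lemma}

\begin{proof}
Independent GUE or GOE matrices and a strongly convergent family of
deterministic matrices are strongly asymptotically free: the normalized
trace and the norm of every polynomial in them converge to those of the
free model. This is \cite[Theorem 1.6]{M12} for the GUE and
\cite[Section 4]{FSW21} for the GOE. Each $\BG_i$ is, up to scaling, an
off-diagonal block of such a matrix of size $2N$, cut out by two
deterministic projections. So the $\BG_i\BG_i^*$ converge strongly to
free elements $\mathfrak p_i$, each having the Mar\v{c}enko--Pastur law
with parameter $\gamma$.

As in \cite[Section 4]{L19}, polynomial approximation shows that strong
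convergence is preserved when we adjoin the inverse of a self-adjoint
element whose limit is invertible. By \cite[Section 5]{L19}, the law of
$n(\sum_i\mathfrak p_i^{-1})^{-1}$ is $\mu$. This gives all three limits
in probability, and the last does not depend on $i$ by symmetry.

By Lemma~\ref{lem:lipschitz}, the first two quantities are $C$-Lipschitz
functions of $\BG$, in Frobenius norm, on the set where
$\min_is_{\min}(\BG_i)\ge(1-\sqrt\gamma)/2$. This set has overwhelming
probability. Extend each function to a $C$-Lipschitz function on the
whole space. The extension deviates from its median by more than
$\epsilon$ with probability at most $2e^{-c\epsilon^2N}$, and the median
tends to the limit just found. This proves the first two claims. The
third follows in the same way, after also requiring
$\dH(\spec\BS,J)\le\dist(s,J)/2$.
\end{proof}

Finally we relate $\theta$ to $\mu$. For $s>0$ with $s\notin J$, put
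\[
m(s):=\int\frac{x\,\mu(\diff x)}{1-sx},\qquad
u(s):=\int\frac{\mu(\diff x)}{1-sx}=1+sm(s).
\]
Both are positive for $s<1/e_+$ and negative for $s>1/e_-$.

\begin{lemma}
\label{lem:transform}
The function $\varphi$ is continuous on $[0,n]$ and strictly decreasing
on $[\rho_c,n]$. For $0<s<1/e_+$ we have $n/u(s)\in(\rho_c,n)$ and
$\varphi(n/u(s))=s$.
\end{lemma}

\begin{proof}
For $u>1$ let
\[
z(u):=\frac{u(1-\gamma+\gamma u/n)}{u-1}
=1-\gamma+\frac{2\gamma}n+\frac\gamma n(u-1)+\frac{1-\gamma+\gamma/n}{u-1}.
\]
The minimum of $z$ is $e_+$. It is attained where
$\gamma(u-1)^2/n=1-\gamma+\gamma/n$, that is, at $u=n/\rho_c$. So $z$
decreases strictly from $\infty$ to $e_+$ on $(1,n/\rho_c]$. Since
$z(n/\rho)=\theta(\rho)$ for $\rho_c<\rho<n$, the first claim follows.

By \cite[Section 5]{L19}, $g(y)=\int(y-x)^{-1}\mu(\diff x)$ satisfies
\[
\frac{\gamma y}{n}g(y)^2+(1-\gamma-y)g(y)+1=0.
\]
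As $u(s)=s^{-1}g(s^{-1})$, this says $z(u(s))=1/s$. For $s<1/e_+$ it
follows that $u(s)\ne n/\rho_c$. Since $u$ is continuous and $u(0+)=1$,
we get $u(s)\in(1,n/\rho_c)$, and so $\theta(n/u(s))=1/s$.
\end{proof}

\section{Gaussian Matrices with a Low Rank Mean}
\label{sec:gaussian}

Put $c_0:=(1-\sqrt\gamma)/2$.

\begin{lemma}
\label{lem:key}
Let $\BG_1,\ldots,\BG_n$ be independent $P\times N$ Gaussian matrices,
and let $\BL_1,\ldots,\BL_n$ be deterministic $P\times N$ matrices of
rank at most $r_N=o(N)$. Then $s_{\min}(\BG_i+\BL_i)\ge c_0$ w.o.p., and
\[
\dH\big(\spec\BS(\BG+\BL),\ \Lambda(\BL)\big)\approx0.
\]
\end{lemma}

The lemma applies to every sequence of such tuples. It therefore holds
uniformly over them, and hence also for random $\BL$ independent of
$\BG$.

\begin{proof}
Let $\BPi_i$ be the orthogonal projection onto the kernel of $\BL_i$,
which has dimension $N-o(N)$. Then
$(\BG_i+\BL_i)(\BG_i+\BL_i)^*\succeq\BG_i\BPi_i\BG_i^*$, so the first
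claim follows from \eqref{eqn:baiyin}.

\emph{Step 1: reduction to triangular form.} Multiplying all the
matrices on the left by one unitary matrix, we may assume that only the
first $r$ rows of each $\BL_i$ are nonzero, where $1\le r=o(N)$. Split
off these rows:
\[
\BL_i=\begin{bmatrix}\BL_i^0\\0\end{bmatrix},\qquad
\BG_i=\begin{bmatrix}\BG_i^0\\ \BG_i^1\end{bmatrix},\qquad
\BD_i:=(\Id+\BL_i^0\BL_i^{0*})^{-1/2}.
\]
Then $\|\BD_i\|\le1$ and $\BR(\BL)=\BR_0\oplus0$, where
$\BR_0=n\Id-\sum_i\BD_i^2$.

By \eqref{eqn:baiyin}, $\BG_i^0(\Id-\BPi_i)\approx0$ and
$\BG_i^0\BPi_i\BG_i^{0*}\approx\Id$. Therefore
\[
\BG_i^0\approx\BO_i:=(\BG_i^0\BPi_i\BG_i^{0*})^{-1/2}\BG_i^0\BPi_i.
\]
We have exactly $\BO_i\BO_i^*=\Id$ and $\BO_i\BL_i^{0*}=0$, so
$\BD_i(\BO_i+\BL_i^0)$ has orthonormal rows. Choose a unitary $\BU_i$,
depending measurably on $\BG_i^0$, with
$(\BO_i+\BL_i^0)\BU_i=[\BD_i^{-1},0]$. Write
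$\BG_i^1\BU_i=[\Bg_i,\BG_i']$, where $\Bg_i$ has $r$ columns. Since
$\BU_i$ is independent of $\BG_i^1$, all the $\Bg_i$ and $\BG_i'$ are
independent Gaussian matrices. Moreover
\[
(\BG_i+\BL_i)\BU_i\approx\BZ_i:=
\begin{bmatrix}\BD_i^{-1}&0\\ \Bg_i&\BG_i'\end{bmatrix}.
\]
Lemma~\ref{lem:lipschitz} gives $\BS(\BG+\BL)\approx\BS(\BZ)$, so it
suffices to study $\BS(\BZ)$. With $\BB_i:=(\BG_i'\BG_i'^*)^{-1}$, block
inversion gives
\[
(\BZ_i\BZ_i^*)^{-1}=
\begin{bmatrix}
\BD_i(\Id+\Bg_i^*\BB_i\Bg_i)\BD_i&-\BD_i\Bg_i^*\BB_i\\
-\BB_i\Bg_i\BD_i&\BB_i
\end{bmatrix}.
\]
The lower right block of $\BS(\BZ)$ is thus $\BS':=\BS(\BG')$, to which
Lemma~\ref{lem:null} applies.

\emph{Step 2: the Schur complement.} Fix $s>0$ with $s\notin J$. Then
$\|(\BS'-s\Id)^{-1}\|\le C$ w.o.p. The Schur complement of $\BS'-s\Id$
in $\BS(\BZ)-s\Id$ is
\begin{multline*}
\BF(s)=\frac1n\sum_i\BD_i(\Id+\Bg_i^*\BB_i\Bg_i)\BD_i-s\Id\\
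-\frac1{n^2}\sum_{i,j}\BD_i\Bg_i^*\BB_i(\BS'-s\Id)^{-1}\BB_j\Bg_j\BD_j.
\end{multline*}
By \eqref{eqn:isotropy} and Lemma~\ref{lem:null},
\[
\BF(s)\approx\frac{w(s)}n\sum_i\BD_i^2-s\Id
=w(s)\Big(\Id-\frac{\BR_0}n\Big)-s\Id.
\]

To identify $w(s)$, apply this with $\BL=0$ and $r=1$. In that case
$1/\BF(s)$ is the $(1,1)$ entry of
$(\BS(\BZ)-s\Id)^{-1}\approx(\BS(\BG)-s\Id)^{-1}$. By unitary
invariance, the $(1,1)$ entry of the last matrix has the law of
$v^*(\BS(\BG)-s\Id)^{-1}v$, with $v$ an independent uniform unit vector.
By Lemma~\ref{lem:null}, this converges in probability to $m(s)\ne0$.
Hence $w(s)=s+1/m(s)=u(s)/m(s)$. Returning to general $\BL$, we obtain
\begin{equation}
\label{eqn:schur}
\BF(s)\approx\frac1{m(s)}\Big(\Id-\frac{u(s)}n\BR_0\Big).
\end{equation}

\emph{Step 3: counting eigenvalues.} The inertia of $\BS(\BZ)-s\Id$ is
the sum of the inertias of $\BS'-s\Id$ and $\BF(s)$. If $s>1/e_-$, then
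$m(s)$ and $u(s)$ are negative, so both matrices are negative definite
w.o.p. Thus
\begin{equation}
\label{eqn:top}
\lambda_{\max}(\BS(\BZ))<s\quad\text{w.o.p., for every }s>1/e_-.
\end{equation}

Let $0<s_1\le\cdots\le s_P$ be the eigenvalues of $\BS(\BZ)$, and let
$t_1\ge\cdots\ge t_P$ be those of $\BR(\BL)$. If $0<s<1/e_+$, then
$\BS'-s\Id$ is positive definite w.o.p., and the number of $s_j$ below
$s$ equals the number of negative eigenvalues of $\BF(s)$. By
\eqref{eqn:schur} and Weyl's inequality, for every $\delta>0$ we have
w.o.p., simultaneously for all $j$,
\[
t_j>\frac n{u(s)}+\delta\implies s_j<s,\qquad
t_j<\frac n{u(s)}-\delta\implies s_j\ge s.
\]
The function $\varphi$ is nonincreasing and uniformly continuous, and
$\varphi(n/u(s))=s$. So for every $\epsilon>0$, w.o.p.\ and for all $j$,
\[
\varphi(t_j)<s-\epsilon\implies s_j<s,\qquad
\varphi(t_j)>s+\epsilon\implies s_j\ge s.
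\]
Using this for all $s$ in a finite grid of mesh $\epsilon$ in
$(0,1/e_+)$, we get
\begin{equation}
\label{eqn:bottom}
\max_j\big|\min\{s_j,1/e_+\}-\varphi(t_j)\big|\approx0.
\end{equation}

Finally, each fixed open subinterval of $J$ contains at least $cN$
eigenvalues of $\BS'$ w.o.p., by Lemma~\ref{lem:null}. Since $r=o(N)$,
interlacing shows that it also contains an eigenvalue of $\BS(\BZ)$.
Together with \eqref{eqn:top} and \eqref{eqn:bottom}, this proves the
lemma.
\end{proof}

\section{Entries with Finite Variance}
\label{sec:universality}

We first write $N^{-1/2}\BX_i$, up to a small error, as a matrix with
small entries plus an independent matrix of low rank. Independence is
obtained by a familiar resampling device; compare \cite{LY14}.

\begin{lemma}
\label{lem:split}
For large $N$, on an enlarged probability space, there are tuples $\BY$
and $\BL$ of $P\times N$ matrices with the following properties.
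\begin{enumerate}
\item[(a)] The entries of the $\sqrt N\,\BY_i$ are i.i.d., centered and
bounded by $3M$. Their real and imaginary parts have the same covariance
as those of $\xi$.
\item[(b)] $\BL$ is independent of $\BY$, and each $\BL_i$ has rank at
most a deterministic $r_N=o(N)$.
\item[(c)] $\BL_i\approx\BT_i$ and $N^{-1/2}\BX_i\approx\BY_i+\BL_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We carry out the following construction independently for each entry.
Let $\chi=\one_{\{|\xi|>M\}}$. Put $y_0=\xi$ if $\chi=0$. If $\chi=1$,
let $y_0$ be a fresh sample from the law of $\xi$ given $|\xi|\le M$.
The conditional law of $y_0$ given $\zeta$ does not depend on $\zeta$,
so $y_0$ and $\zeta$ are independent. Since $\xi=y_0+\zeta-\chi y_0$ is
centered,
\begin{equation}
\label{eqn:split}
\xi=(y_0-\BBE y_0)+(\zeta-\BBE\zeta)-(\chi y_0-\BBE[\chi y_0]).
\end{equation}

The last term is bounded by $2M$ and has variance at most
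$q(M)\BBE|y_0|^2\le2M^{-2}$. By the matrix Bernstein inequality
\cite[Section 5.4]{V18}, the matrix it generates has norm larger than
$\epsilon\sqrt N$ with probability at most
$CN\exp(-c(\epsilon)\log^3N)$.

Regard $y_0$ as a vector in $\BBR$ or $\BBR^2$, according to the case.
Its covariance converges to that of $\xi$, which is nondegenerate. Hence
$y_0-\BBE y_0=a_Ny+b_N\bar y$, where $a_N\to1$ and $b_N\to0$ are
deterministic and $y$ has the properties in (a). Let $\BY_i$ have
entries $N^{-1/2}y^{(i)}_{ja}$. Theorem~\ref{thm:bvh}, applied to
$\left[\begin{smallmatrix}0&\BY_i\\ \BY_i^*&0\end{smallmatrix}\right]$
with
\begin{equation}
\label{eqn:parameters}
\sigma\le1,\qquad\sigma_*\le2N^{-1/2},\qquad R=3(\log N)^{-3}
\end{equation}
and $t$ a large multiple of $\log N$, gives $\|\BY_i\|\le3$ w.o.p. So
\eqref{eqn:split} yields $N^{-1/2}\BX_i\approx\BY_i+\BT_i$, with $\BY$
independent of $\BT$.

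The entries of $\sqrt N\,\BT_i$ are i.i.d.\ and centered, with variance
at most $\eta_N^2$. Extend this matrix to size $N\times N$, and apply
Theorem~\ref{thm:rv} to its real and imaginary parts with
$\epsilon_N=\max\{\eta_N,N^{-1/2}\}$. We find that w.o.p.\ $\BT_i$ is
within $C\epsilon_N^{1/2}\log(1/\epsilon_N)=o(1)$ of a matrix of rank at
most $r_N:=2\lceil\epsilon_NN\rceil$. Take $\BL_i$ to be the singular
value decomposition of $\BT_i$ truncated to its $r_N$ largest terms.
\end{proof}

Theorem~\ref{thm:bvh} concerns matrices that are affine in their random
entries, so we linearize $\BS(\BZ)$ by a Schur complement, in the manner
of \cite{HT05,A13}. For a tuple $\BZ$ of $P\times N$ matrices, let
$\widehat\BZ=\BZ_1\oplus\cdots\oplus\BZ_n$. Let $\BV$ be the
$n(P+N)\times P$ matrix consisting of $n$ copies of $n^{-1/2}\Id$
stacked above a block of zeros. Define
\[
\BK_\BZ:=\begin{bmatrix}0&\widehat\BZ\\ \widehat\BZ^*&-\Id\end{bmatrix},
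\qquad
\BM_\BZ(s):=\begin{bmatrix}s\Id&\BV^*\\ \BV&\BK_\BZ\end{bmatrix}.
\]
These matrices are self-adjoint for real $s$, so $s_{\min}$ is the
distance from their spectrum to $0$.

\begin{lemma}
\label{lem:linear}
Let $P<N$ and $\tau=\min_is_{\min}(\BZ_i)$. Then
\begin{equation}
\label{eqn:K}
s_{\min}(\BK_\BZ)=\min\Big\{1,\ \tfrac12\big(\sqrt{1+4\tau^2}-1\big)\Big\}.
\end{equation}
If $\tau\ge c>0$, there is a $C$ depending only on $c$ such that for all
$s\in[0,c^{-2}]$,
\begin{equation}
\label{eqn:M}
C^{-1}\dist\big(s,\spec\BS(\BZ)\big)\le s_{\min}(\BM_\BZ(s))
\le C\dist\big(s,\spec\BS(\BZ)\big).
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $\BK_\BZ$ are $-1$ and the numbers
$(-1\pm\sqrt{1+4x^2})/2$, where $x$ runs over the $nP$ singular values
of $\widehat\BZ$. This gives \eqref{eqn:K}. The upper left block of
$\BK_\BZ^{-1}$ is $(\widehat\BZ\widehat\BZ^*)^{-1}$, so
$\BV^*\BK_\BZ^{-1}\BV=\BS(\BZ)$ and
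\[
\BM_\BZ(s)=\BE^*\begin{bmatrix}s\Id-\BS(\BZ)&0\\0&\BK_\BZ\end{bmatrix}\BE,
\qquad
\BE:=\begin{bmatrix}\Id&0\\ \BK_\BZ^{-1}\BV&\Id\end{bmatrix}.
\]
By \eqref{eqn:K}, $\|\BE\|$ and $\|\BE^{-1}\|$ are bounded in terms of
$c$. Hence $s_{\min}(\BM_\BZ(s))$ is comparable to the minimum of
$\dist(s,\spec\BS(\BZ))$ and $s_{\min}(\BK_\BZ)$. The first is at most
$c^{-2}$ and the second is bounded below, which proves \eqref{eqn:M}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take $\BY$ and $\BL$ from Lemma~\ref{lem:split}, and let $\BG$ be an
independent tuple of Gaussian matrices. Conditionally on $\BL$,
Theorem~\ref{thm:bvh} applies to $\BK_{\BY+\BL}$ and
$\BM_{\BY+\BL}(s)$ with the parameters \eqref{eqn:parameters}. Their
Gaussian counterparts are $\BK_{\BG+\BL}$ and $\BM_{\BG+\BL}(s)$. For
$t$ any fixed multiple of $\log N$, the error in that theorem is
$O((\log N)^{-1/3})$. Thus, for each fixed $s$,
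\begin{equation}
\label{eqn:compare}
s_{\min}(\BK_{\BY+\BL})\approx s_{\min}(\BK_{\BG+\BL}),\qquad
s_{\min}(\BM_{\BY+\BL}(s))\approx s_{\min}(\BM_{\BG+\BL}(s)).
\end{equation}

The first relation, \eqref{eqn:K} and Lemma~\ref{lem:key} give
$s_{\min}(\BY_i+\BL_i)\ge c_0/2$ w.o.p. By Lemma~\ref{lem:split}(c),
$\|\BW_i^{-1}\|\le16c_0^{-2}$ w.o.p. Lemma~\ref{lem:lipschitz} now gives
\begin{equation}
\label{eqn:replace}
\Har^{-1}\approx\BS(\BY+\BL),\qquad
\dH\big(\Lambda(\BT),\Lambda(\BL)\big)\approx0.
\end{equation}

The spectra of $\BS(\BY+\BL)$ and $\BS(\BG+\BL)$ lie in $[0,4c_0^{-2}]$
w.o.p. Fix a finite grid of mesh $\epsilon$ in this interval. An
eigenvalue of either matrix is within $\epsilon$ of a grid point $s$. By
\eqref{eqn:M} and \eqref{eqn:compare}, w.o.p.\ every such $s$ is within
$C\epsilon$ of the spectrum of the other matrix, with $C$ depending only
on $\gamma$. Therefore
\[
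\dH\big(\spec\BS(\BY+\BL),\ \spec\BS(\BG+\BL)\big)\approx0.
\]
With \eqref{eqn:replace} and Lemma~\ref{lem:key}, this proves the main
claim. Then \eqref{eqn:edges} follows because
$\max\Lambda(\BT)=1/e_-$ and $\min\Lambda(\BT)=\varphi(\rho_N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Only the convergence of the spectral measure remains. For a large
constant $K$, let $\tilde\xi$ be $\xi\one_{\{|\xi|\le K\}}$, centered
and scaled to variance one. Use tildes for the corresponding matrices.
Independent Wigner matrices with bounded entries are almost surely
asymptotically free from each other and from deterministic projections
with a joint limit law \cite[Theorem 5.4.5]{AGZ10}. Cutting out blocks
as in Lemma~\ref{lem:null}, we see that the $\widetilde\BW_i$ converge
almost surely in joint moments to the $\mathfrak p_i$. By the Bai--Yin
theorem their spectra eventually lie in $[c_0^2,4]$. Polynomial
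approximation of $1/x$ on this interval shows that the spectral measure
of $\widetilde\Har^{-1}$ converges almost surely to the image of $\mu$
under $x\mapsto1/x$.

By Lemma~\ref{lem:lipschitz} and the strong law of large numbers,
applied to the $N\times N$ corners of the arrays,
\[
\limsup_{N\to\infty}\frac1P\|\Har^{-1}-\widetilde\Har^{-1}\|_F^2
\le C\,\BBE|\xi-\tilde\xi|^2\quad\mathrm{a.s.},
\]
with $C$ independent of $K$. The right side tends to zero as
$K\to\infty$. By the Hoffman--Wielandt inequality, $\Har^{-1}$ has the
same limiting spectral measure as $\widetilde\Har^{-1}$. This measure is
supported away from zero, and the claim for $\Har$ follows.
\end{proof}

\section{The Large Entries}
\label{sec:large}

By \eqref{eqn:edges}, it remains to understand $\rho_N=\|\BR(\BT)\|$.
For $t>0$, let $\Gamma(t)$ be the bipartite graph whose vertices are the
rows $j\le P$ and the columns $(i,a)$ with $i\le n$ and $a\le N$. We
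join $j$ to $(i,a)$ when $|\xi^{(i)}_{ja}|>t$, and we say that the
column $(i,a)$ belongs to sample $i$. For $\epsilon>0$, let
$\BT_i^\epsilon$ be obtained from $N^{-1/2}\BX_i$ by setting to zero all
entries of modulus at most $\epsilon$.

\begin{lemma}
\label{lem:upper}
Suppose $q(t)=O(t^{-\alpha})$ for some $\alpha>2$, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] Almost surely,
$\limsup\|\BR(\BT)-\BR(\BT^\epsilon)\|\le C\epsilon$, with $C$
independent of $\epsilon$.
\item[(b)] Under $\condT k$, with probability tending to one, every
component of $\Gamma(\epsilon\sqrt N)$ has at most $k$ vertices. Under
$\condI k$ this holds almost surely for all large $N$.
\item[(c)] The matrix $\BR(\BT^\epsilon)$ is block diagonal, with a
block for the rows of each component of $\Gamma(\epsilon\sqrt N)$. If
the columns of a component belong to $h$ different samples, its block
has norm at most $h$.
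\end{enumerate}
\end{lemma}

\begin{proof}
A component with more than $l$ vertices contains a tree with $l$ edges.
Counting such trees gives
\begin{equation}
\label{eqn:trees}
\Prob\big(\Gamma(t)\text{ has a component with more than }l
\text{ vertices}\big)\le C_lN^{l+1}q(t)^l.
\end{equation}

(a) We have $Nq(M)\le N^{-b}$ for some $b>0$ and large $N$. Fix
$l\ge3/b$. Then \eqref{eqn:trees} with $t=M$ is summable in $N$, so
almost surely the components of $\Gamma(M)$ eventually have at most $l$
vertices. The entries of $N^{-1/2}\BX_i$ with modulus in
$(M/\sqrt N,\epsilon]$ then form a matrix with at most $l$ nonzero
entries in each row and column. Its norm is at most $l\epsilon$. The
centering in $\BT_i$ contributes a matrix of norm at most
$\sqrt N\,\BBE|\zeta|=O(\sqrt NM^{1-\alpha})=o(1)$. So
$\|\BT_i-\BT_i^\epsilon\|\le l\epsilon+o(1)$, and
Lemma~\ref{lem:lipschitz} applies.

(b) The first claim is \eqref{eqn:trees} with $l=k$ and
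$t=\epsilon\sqrt N$. For the second, since $q$ is monotone, for every
$b>0$ we have
\begin{equation}
\label{eqn:dyadic}
\condI k\iff\sum_{d\ge1}2^{d(k+1)}q(b2^{d/2})^k<\infty.
\end{equation}
For large $d$ and $2^{d-1}<N\le2^d$, the graph $\Gamma(\epsilon\sqrt N)$
is contained in the graph built from the $2^d\times2^d$ corners of the
arrays with threshold $\epsilon2^{(d-1)/2}$. Apply the tree count to
this larger graph, and use \eqref{eqn:dyadic} and the Borel--Cantelli
lemma.

(c) Each $\BT_i^\epsilon\BT_i^{\epsilon*}$ has the stated block
structure, and its block vanishes unless the component contains a column
of sample $i$. The claim follows from $f(0)=0$ and $0\le f\le1$.
\end{proof}

A component with at most $k$ vertices that contains a row has at most
$k-1$ columns. Letting $\epsilon\to0$ in Lemma~\ref{lem:upper}, we
obtain
\begin{equation}
\label{eqn:upper}
\begin{split}
\condT k&\implies\Prob(\rho_N>k-1+\delta)\to0\quad\text{for all }\delta>0,\\
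\condI k&\implies\limsup_{N\to\infty}\rho_N\le k-1\quad\mathrm{a.s.}
\end{split}
\end{equation}

The matching lower bound needs no tail assumption. For
$\cA\subset\{1,\ldots,N\}$, let $\BT_i^\cA$ consist of the columns of
$\BT_i$ with index in $\cA$, and put $\rho_N^\cA=\|\BR(\BT^\cA)\|$.
Since $f$ is operator monotone, $\rho_N\ge\rho_N^\cA$.

\begin{lemma}
\label{lem:lower}
Let $1\le k\le n$ and $\delta>0$. There is a $K>1$ such that for all
large $N$ and all $\cA$,
\[
\Prob(\rho_N^\cA>k-\delta)\ge(1-k\eta_N^2)^2\frac\omega{1+\omega},
\qquad
\omega:=P\Big(\tfrac12|\cA|\,q(K\sqrt N)\Big)^k.
\]
\end{lemma}

\begin{proof}
Let $E_j$ be the event that, for each $i\le k$, there is an $a\in\cA$
with $|\xi^{(i)}_{ja}|>K\sqrt N$. These events are independent. The
variance is finite, so $Nq(K\sqrt N)\to0$, and for large $N$
\[
\omega':=\sum_{j\le P}\Prob(E_j)
=P\Big(1-\big(1-q(K\sqrt N)\big)^{|\cA|}\Big)^k\ge\omega.
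\]
On $E_j$, let $a_i$ be the first such index for sample $i$, and let
$v_i$ be column $a_i$ of $\BT_i$. Then $|v_i(j)|\ge K-1$. Let
$E_j'\subset E_j$ be the event that, in addition,
$\sum_{j'\ne j}|v_i(j')|^2\le1$ for each $i\le k$. The event $E_j$ and
the indices $a_i$ depend only on row $j$, so Markov's inequality gives
$\Prob(E_j')\ge(1-k\eta_N^2)\Prob(E_j)$.

By operator monotonicity,
$f(\BT_i^\cA\BT_i^{\cA*})\succeq f(v_iv_i^*)=v_iv_i^*/(1+\|v_i\|^2)$.
Hence, on $E_j'$,
\[
\rho_N^\cA\ge\BR(\BT^\cA)_{jj}\ge\frac{k(K-1)^2}{2+(K-1)^2}>k-\delta,
\]
provided $K$ is large. The count $Z=\sum_j\one_{E_j'}$ has
$\BBE Z\ge(1-k\eta_N^2)\omega'$. Since $Z\le\sum_j\one_{E_j}$, it also
has $\BBE Z^2\le\omega'+\omega'^2$. We may assume $\omega>0$, and the
lemma follows from $\Prob(Z>0)\ge(\BBE Z)^2/\BBE Z^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
We claim that $\limsup\rho_N=\kappa$ almost surely. The upper bound is
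trivial if $\kappa=n$. Otherwise $\condI{\kappa+1}$ holds and the bound
follows from \eqref{eqn:upper}. For the lower bound we may assume
$\kappa\ge1$. Apply Lemma~\ref{lem:lower} with $k=\kappa$, $N=2^d$ and
$\cA=\{2^{d-1}+1,\ldots,2^d\}$. The events
$\{\rho_N^\cA>\kappa-\delta\}$ for different $d$ involve disjoint sets
of columns, so they are independent. Since $\condI\kappa$ fails,
\eqref{eqn:dyadic} shows that their probabilities have infinite sum.
Almost surely infinitely many of them occur, which proves the claim.
Part (ii) now follows from \eqref{eqn:edges} and
\[
\|\Har-\Id\|=\max\{1-\lambda_{\min}(\Har),\ \lambda_{\max}(\Har)-1\}.
\]

By part (i), $\liminf\|\Har-\Id\|\ge1-e_-$ almost surely. Also
$\theta(0)=e_+\le2-e_-$, because $n\ge2$. So by part (ii), almost sure
convergence to $1-e_-$ is equivalent to $\kappa<k_*$. By
\eqref{eqn:implications}, this is equivalent to $\condI{k_*}$.

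If $\condT{k_*}$ holds, convergence in probability follows from
\eqref{eqn:edges}, \eqref{eqn:upper} and $\theta(k_*-1)\le2-e_-$.
Suppose it fails. Then there are $t_d\to\infty$ along which
$t_d^{2k_*+2}q(t_d)^{k_*}$ is bounded away from zero. Choose $\delta>0$
with $\theta(k_*-\delta)>2-e_-$. Apply Lemma~\ref{lem:lower} with
$k=k_*$, $N=\lfloor t_d^2/K^2\rfloor$ and $\cA=\{1,\ldots,N\}$. Since
$q(K\sqrt N)\ge q(t_d)$, the number $\omega$ is bounded away from zero
along this sequence, and so is $\Prob(\rho_N>k_*-\delta)$. By
\eqref{eqn:edges}, $\|\Har-\Id\|$ does not converge to $1-e_-$ in
probability.

Finally, $\liminf\lambda_{\max}(\Har)\ge e_+$ by part (i), and
$\lfloor\rho_c\rfloor+1$ is the least integer $k$ with $\theta(k)>e_+$.
The same arguments, with $e_+$ in place of $2-e_-$, prove the statement
about $\lambda_{\max}(\Har)$.
\end{proof}

\section{Power Law Tails}
\label{sec:power}

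A \emph{$k$-star} is a row of $\Gamma(\epsilon\sqrt N)$ together with
$k$ adjacent columns from $k$ different samples. If every component has
at most $k+1$ vertices, then every $k$-star is a whole component. Its
block in $\BR(\BT^\epsilon)$ is then the number
\begin{equation}
\label{eqn:star}
f(x_1^2)+\cdots+f(x_k^2),
\end{equation}
where $x_1\sqrt N,\ldots,x_k\sqrt N$ are the moduli of its $k$ entries.

\begin{proof}[Proof of Theorem~\ref{thm:power}(i)]
Suppose first that $k<n$. Then $\alpha>2+2/(k+1)$, so $\condI{k+1}$
holds and $\limsup\rho_N\le k$ almost surely. By
Theorem~\ref{thm:structure}, it suffices to prove that
$\dH(\spec\BR(\BT),[0,k])\to0$ almost surely. For $k=0$ we are done, so
let $k\ge1$. Then $k(\alpha-2)/2<1$.

Fix $0<x<x'$. Regular variation gives
$q(x\sqrt N)-q(x'\sqrt N)=N^{-\alpha/2+o(1)}$. Consider the event that a
given row contains, in each of $\BX_1,\ldots,\BX_k$, an entry with
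modulus in $(x\sqrt N,x'\sqrt N]$. Its probability is
$N^{-k(\alpha-2)/2+o(1)}\ge N^{-1+b}$ for some $b>0$. The rows are
independent, so such a row exists w.o.p. For $\epsilon<x$ it is the
center of a $k$-star. By Lemma~\ref{lem:upper}(b) and \eqref{eqn:star},
almost surely $\BR(\BT^\epsilon)$ has an eigenvalue in
$[kf(x^2),kf(x'^2)]$ for all large $N$. Let $x$, $x'$ and $\epsilon$
range over the rationals and use Lemma~\ref{lem:upper}(a). It follows
that, almost surely, every open subinterval of $[0,k]$ eventually meets
$\spec\BR(\BT)$, as required.

Now suppose $k=n$, so that $\alpha<2+2/n$. Fix $\delta>0$. There is a
$b>0$, depending only on $\alpha$ and $n$, with the following property.
For every fixed $h$ and $|\cA|=\lfloor N/h\rfloor$, the quantities in
Lemma~\ref{lem:lower} satisfy $\eta_N^2\le N^{-b}$ and $\omega\ge N^b$
for large $N$. Thus $\Prob(\rho_N^\cA\le n-\delta)\le CN^{-b}$. Using
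$h$ disjoint sets $\cA$ and independence, we get
$\Prob(\rho_N\le n-\delta)\le(CN^{-b})^h$, which is summable if $hb>1$.
So $\rho_N\to n$, and $\lambda_{\max}(\Har)\to\infty$ almost surely by
\eqref{eqn:edges}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}(ii)]
Fix $y\in(k-1,k)$, and take $\epsilon>0$ with $f(\epsilon^2)<y-k+1$. If
a sum \eqref{eqn:star} exceeds $y$, then all its $x_i$ exceed
$\epsilon$. Hence $\Psi_k(y)$ is finite. The level sets of
\eqref{eqn:star} are $\nu^{\otimes k}$-null, so $\Psi_k$ is continuous
on $(k-1,k)$, and $\Psi_k(y)\to0$ as $y\to k$. The law of $\Upsilon$ is
therefore well defined, with a possible atom at $k-1$.

Consider the i.i.d.\ variables
$x_{ij}:=N^{-1/2}\max_{a\le N}|\xi^{(i)}_{ja}|$, and put
\[
\Upsilon_N:=\max_{j\le P}\ \max_{\substack{I\subset\{1,\ldots,n\}\\|I|=k}}
\ \sum_{i\in I}f(x_{ij}^2).
\]
For every $x>0$ we have
$N^{1/k}\Prob(x_{ij}>x)\to\beta\,\nu((x,\infty))$. So for fixed $j$ and
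$I$,
\[
N\,\Prob\bigg(\sum_{i\in I}f(x_{ij}^2)>y\bigg)\to\beta^k\Psi_k(y).
\]
If this event occurs for two different sets $I$ in the same row, then at
least $k+1$ of the $x_{ij}$ in that row exceed $\epsilon$. This has
probability $O(N^{-1-1/k})$. Since the rows are independent and
$P/N\to\gamma$, we conclude that
$\Prob(\Upsilon_N\le y)\to\Prob(\Upsilon\le y)$.

Condition $\condT{k+1}$ holds, so with probability tending to one all
components of $\Gamma(\epsilon\sqrt N)$ have at most $k+1$ vertices. On
this event, by Lemma~\ref{lem:upper}(c), only a $k$-star can have a
block of norm greater than $k-1$. Each entry of a $k$-star is then the
largest one in its row of $\BX_i$. By \eqref{eqn:star}, on this event,
\[
\|\BR(\BT^\epsilon)\|>y\iff\Upsilon_N>y.
\]
Letting $\epsilon\to0$, and using Lemma~\ref{lem:upper}(a) and the
continuity of $\Psi_k$, we obtain
$\Prob(\rho_N\le y)\to\Prob(\Upsilon\le y)$ for all $y\in(k-1,k)$.

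If $k\ge2$, apply Lemma~\ref{lem:lower} with $k-1$ in place of $k$ and
$\cA=\{1,\ldots,N\}$. Then $\omega$ has order $N^{1/k}$, so
$\Prob(\rho_N\le k-1-\delta)\to0$ for every $\delta>0$. For $k=1$ this
is trivial. Hence $\rho_N$ converges in distribution to $\Upsilon$.
Since $\Upsilon<n$, we have $\varphi(\Upsilon)>0$, and the theorem
follows from \eqref{eqn:edges}.
\end{proof}

\end{document}
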